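# Who has to be optimistic? Last-iterate convergence in monotone games with different learning rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth monotone games in which each player runs its own stationary gradient-based learning rule, such as gradient descent, the heavy-ball method or optimistic gradient. We assign each rule an optimism index, and show that last-iterate convergence depends on these indices and on whether the graph of conflicts between players is bipartite. If the graph has an odd cycle, one player with a negative index can cause divergence, however optimistic the others are. If it is bipartite, it suffices that the smallest indices on the two sides have a positive sum. The last iterate then converges at the rate $T^{-1/2+O(\eta\ell)}$ in every $\ell$-smooth monotone game, where $\eta$ is a small constant step size. In particular, in any two-player smooth monotone game, one player may run plain gradient descent if the other is sufficiently optimistic. Lower bounds show that the threshold is exact and that the exponent $1/2$ cannot be improved.

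## 1 Introduction

In multi-agent online learning, $K$ players repeatedly choose actions and observe the gradients of their own costs. If they all run online gradient descent, their actions can diverge even in a bilinear zero-sum game. Golowich, Pattathil and Daskalakis [GPD20] showed that if they all run the *optimistic gradient (OG)* algorithm, then the last iterate converges at the rate $O(1/\sqrt T)$ in smooth monotone games. They also showed that this rate is optimal among the stationary finite-memory methods known as *$p$-SCLIs*.

Both results assume that all players use the same algorithm. Independent players have no reason to do so: one may be optimistic, another may use momentum, and a third may receive its gradients late. This leads to the following question:

> *If each player chooses its own $p$-SCLI, when can the optimism of some players make up for its absence in others?* $\qquad(\star)$

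### 1.1 Our contributions

We give each player's rule an index $\theta_k$, equal to $-1/2$ for gradient descent and $+1/2$ for OG. For a game on a connected graph $G$, we define the *margin*

$$
m=\begin{cases}\min_k\theta_k&\text{if $G$ has an odd cycle,}\\[2pt] \frac12\big(\min_{k\in\mathcal L}\theta_k+\min_{k\in\mathcal R}\theta_k\big)&\text{if $G$ is bipartite with sides $\mathcal L,\mathcal R$.}\end{cases}\tag{1}
$$

The sign of $m$ answers $(\star)$.

- If $m>0$, the gradient gap tends to zero in every smooth monotone game on $G$ (Theorem 1). The game need not be zero-sum or quadratic, and the constants depend on neither the dimension nor the number of players. The main case is the bipartite one, in which some players may use rules that diverge in self-play.
- If $m<0$, then for every step size there is a bilinear game on $G$ in which play diverges exponentially (Theorem 3).

| Learning rules | Upper bound | Lower bound |
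|---|---|---|
| Everyone runs OG | $T^{-1/2}$ [GPD20, GTG22, COZ22] | $T^{-1/2}$ [GPD20] |
| Different rules, all $\theta_k>0$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $m>0$, bilinear plus cocoercive games | $T^{-1/2}$ | $T^{-1/2}$ |
| $m>0$, all smooth monotone games | $T^{-1/2+O(\eta\ell)}$ | $T^{-1/2}$ |
| $m=0$ | not determined | $T^{-1/3}$ |
| $m<0$ | none | divergence |

*Table 1: Worst-case gradient gap at time $T$, omitting constants. The last five rows are Theorems 1 and 3.*

We do not know whether the factor $T^{O(\eta\ell)}$ is necessary. For a known horizon $T$, choosing $\eta$ of order $1/(\ell\log T)$ gives the rate $O(\log T/\sqrt T)$.

### 1.2 Related work

**A common algorithm.** The second-order smoothness assumption of [GPD20] was removed in [GTG22, COZ22], which also treat constraints. Time-varying anchoring improves the rate to $O(1/T)$ [CZ23, SYL+26]. Gradient descent converges in cocoercive games [LZMJ20]. These results prescribe one algorithm for all players.

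**Different algorithms.** The players in [HAM21, APFS22] may use different regularizers, step sizes or predictions, but all of them run optimistic methods. The closest work to ours is [ZY20], which finds exact convergence regions in two-player *bilinear* zero-sum games, allowing the two players different parameters. That analysis is spectral and does not apply to nonlinear games.

**Techniques.** Our proof follows the method of integral quadratic constraints [ZF68, MR97], which was applied to games in [ZBLG21]. We add a new constraint that expresses bipartiteness. Its derivation starts from the transportation formula for monotone operators [BSS99] and a consequence of it for Lipschitz operators (see [MS10]). As in [GPD20], we first find one good iterate and then show that later iterates are not much worse.

## 2 Preliminaries

Player $k\in\{1,\dots,K\}$ has an action $z_k\in\mathbb R^{n_k}$ and a twice continuously differentiable cost $f_k(z)$. Let $F(z)=(\nabla_{z_1}f_1(z),\dots,\nabla_{z_K}f_K(z))$. The game is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. It is *$\ell$-smooth* if $F$ is $\ell$-Lipschitz. The Nash equilibria of a monotone game are the zeros of $F$, and $\|F(z)\|$ is called the *gradient gap*.

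**Games on a graph.** Throughout, $G$ is a connected simple graph on the $K\ge2$ players. A block matrix is *supported on $G$* if its $(j,k)$ block vanishes whenever $\{j,k\}$ is not an edge. In particular, its diagonal blocks vanish.

**Definition 1.** A game is a *game on $G$* if the antisymmetric part of the Jacobian $\partial F(z)$ is supported on $G$ for every $z$.

The diagonal blocks of $\partial F$ are Hessians, so the condition only concerns distinct non-adjacent players. It holds if such players do not interact, or interact only through a cost term that they share. Every two-player game is a game on a single edge.

A game on $G$ is *bilinear plus cocoercive* if $F(z)=Az+H(z)$, where $A$ is antisymmetric and supported on $G$, and

$$\|H(z)-H(z')\|^2\le\ell\,\langle H(z)-H(z'),z-z'\rangle\quad\text{for all }z,z'.$$

This includes every $\ell$-smooth monotone game on $G$ with quadratic costs.

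**Learning rules.** Write $g_k^{(t)}=\nabla_{z_k}f_k(z^{(t)})$. The points $z^{(0)},\dots,z^{(p-1)}$ are arbitrary.

**Definition 2.** A *rule* for player $k$ is a pair of real polynomials $q_k(\zeta)=\sum_{j=0}^{p-1}q_{k,j}\zeta^j$ and $r_k(\zeta)=\sum_{j=1}^pr_{k,j}\zeta^j$, where $q_k$ has no zero in the closed unit disk and $r_k(1)=q_k(1)$. The player updates by

$$
\sum_{j=0}^{p-1}q_{k,j}\big(z_k^{(t-j)}-z_k^{(t-j-1)}\big)=-\eta\sum_{j=1}^pr_{k,j}\,g_k^{(t-j)},\qquad t\ge p.\tag{2}
$$

With $B_k=r_k/q_k$, the *optimism index* of the rule is $\theta_k=\frac12-B_k'(1)$.

These are consistent $p$-SCLIs [ASS16, GPD20]. The condition on the zeros says that momentum dies out when the gradients vanish. The condition at $\zeta=1$ normalizes the step size. The number $B_k'(1)$ is the weighted mean age of the gradients in a step.

| Rule | $B(\zeta)$ | $\theta$ |
|---|---|---|
| Gradient descent with delay $j\ge0$ | $\zeta^{1+j}$ | $-\frac12-j$ |
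| Heavy ball with momentum $\beta\in(-1,1)$ | $\frac{(1-\beta)\zeta}{1-\beta\zeta}$ | $\frac12-\frac1{1-\beta}$ |
| $\mathrm{OG}_\beta$: $z^{(t+1)}=z^{(t)}-\eta g^{(t)}-\eta\beta(g^{(t)}-g^{(t-1)})$ | $(1+\beta)\zeta-\beta\zeta^2$ | $\beta-\frac12$ |

The usual OG algorithm is $\mathrm{OG}_1$. Different step sizes $\eta_k$ reduce to a common one through the change of variables $z_k\mapsto z_k\sqrt{\eta/\eta_k}$, which preserves monotonicity and the graph.

## 3 Last-iterate rates under a positive margin

**Theorem 1 (Last-iterate convergence).** Suppose $m>0$. There are constants $c,C>0$, depending only on the set of rules in use, such that the following holds. Take any $\ell$-smooth monotone game on $G$ with an equilibrium $z^*$, and suppose $\|z^{(t)}-z^*\|\le D$ for $0\le t<p$. If $0<\eta\le c/\ell$, then for all $T\ge1$,

$$
\|F(z^{(T)})\|\le\frac{CD}{\eta\sqrt T}\,T^{C\eta\ell},\qquad\|z^{(T)}-z^*\|\le CD\,T^{C\eta\ell}.
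$$

Both factors $T^{C\eta\ell}$ can be removed if all the indices are positive, or if the game is bilinear plus cocoercive.

We take $c\le1/(8C)$, so that $C\eta\ell\le1/8$.

**Corollary 2 (Total gap and distance to equilibrium).** In the setting of Theorem 1,

$$
\sum_k\Big(f_k(z^{(T)})-\min_{\|z_k'-z_k^*\|\le3D}f_k(z_k',z^{(T)}_{-k})\Big)\le\frac{C(C+3\sqrt K)D^2}{\eta\sqrt T}\,T^{2C\eta\ell}.
$$

If the set of equilibria is bounded, then the distance from $z^{(T)}$ to this set tends to zero.

### 3.1 Proof overview: a bilinear game at every time scale

Consider first a bilinear game $F(z)=Az$, with $A$ antisymmetric. Take a slow oscillation of frequency $\omega$ in which player $k$ holds a share $x_k$ of the squared amplitude. To leading order, it is damped at the rate $\omega^2\sum_kx_k\theta_k$. If $G$ is bipartite, each side holds half of the squared amplitude, which explains (1).

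This equipartition has an algebraic source. If $\Gamma$ is a multiple of the identity on one side and the opposite multiple on the other, then $\Gamma A$ is symmetric.

A nonlinear general-sum game has no such matrix $A$, and we assume no bound on how fast its Jacobian varies. Lemma 5 provides a substitute. Any two suitably weighted differences of past iterates, together with the same differences of their gradients, are approximately related by one bilinear game on $G$. The squared error is at most a constant times $\eta\ell$ times the slack in the monotonicity inequalities between these iterates. That slack also damps the dynamics, so it can pay for the error.

We apply the lemma to moving averages at every time scale $h$. With equal weights on all scales, the total error would diverge logarithmically. We therefore tilt the weights by a power $h^{\pm2\varepsilon}$, with $\varepsilon$ of order $\eta\ell$. This is the source of the factor $T^{C\eta\ell}$. The full proof is in Appendix A.

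## 4 Lower bounds for every assignment of rules

The hard instances are bilinear zero-sum polymatrix games on $G$ with actions in $\mathbb R^2$.

**Theorem 3.** Fix $G$, the rules, and $\eta,\ell,D>0$. There are $c,C,\omega_0>0$, depending on $G$, the rules and $\eta\ell$, with the following property. For each $\omega\in(0,\omega_0)$ there are an $\ell$-smooth bilinear zero-sum polymatrix game on $G$ and an initialization within distance $D$ of an equilibrium such that

$$
\|F(z^{(t)})\|\ge\frac{c\,\omega D}{\eta}\exp\big(-(m\omega^2+C\omega^3)\,t\big)\qquad\text{for all }t\ge0.
$$

If $m<0$, any small $\omega$ gives exponential divergence. If $m=0$, taking $\omega=T^{-1/3}$ gives the lower bound $\Omega(T^{-1/3})$. If $m>0$, taking $\omega=T^{-1/2}$ gives $\Omega(T^{-1/2})$.

**Corollary 4 (Who may run gradient descent).** Suppose a nonempty set $\mathcal S$ of players runs gradient descent. The following are equivalent:

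1. There are rules for the other players and a step size such that the gradient gap tends to zero, from every initialization, in every $\ell$-smooth monotone game on $G$ that has an equilibrium.
2. $G$ is bipartite and $\mathcal S$ lies within one side.

When these hold, the other players may use $\mathrm{OG}_\beta$ with any $\beta>1$.

*Proof.* If condition 2 fails, then $m\le-1/2$ for every choice of rules, and Theorem 3 applies. If it holds, the stated choice gives $m=(\beta-1)/2>0$, and Theorem 1 applies. ∎

For example, one optimistic player at the center of a star stabilizes any number of gradient descent players at the leaves. On a path of four players whose two ends run gradient descent, no rules for the middle two guarantee convergence.

## 5 Discussion

Optimism can be transferred between the two sides of a bipartite conflict graph, and an odd cycle anywhere in the graph prevents this. Several questions remain.

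We have not determined whether the factor $T^{C\eta\ell}$ can be removed for general monotone games. At margin zero, which includes OG against gradient descent, we have only a lower bound. Finally, our argument is unconstrained, and it would be interesting to know whether the same threshold governs projected rules.

## A Proofs for Section 3

Write $L=\eta\ell\le1$ and $v^{(t)}=\eta F(z^{(t)})$. The constants $c,C$ and those in $O(\cdot)$ depend only on the set of rules, and may change from line to line. By the *special cases* we mean the two cases in the last sentence of Theorem 1.

If all indices are positive, set $\gamma_k=0$ for every $k$. Otherwise $G$ is bipartite, because $m>0$. In that case set $\gamma_k=\frac12(\min_{\mathcal R}\theta-\min_{\mathcal L}\theta)$ on $\mathcal L$, and give $\gamma_k$ the opposite value on $\mathcal R$. In both cases,

$$\theta_k+\gamma_k\ge c>0\quad\text{for all }k,\qquad\gamma_j+\gamma_k=0\quad\text{on every edge}.\tag{3}$$

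Let $\Gamma=\operatorname{diag}(\gamma_kI_{n_k})$. If $A$ is antisymmetric and supported on $G$, then $\Gamma A=-A\Gamma$, so $\Gamma A$ is symmetric.

### A.1 Approximation by a bilinear game

In this subsection the $z^{(i)}$ are any finitely many points, and $v^{(i)}=\eta F(z^{(i)})$. For real weights $a$, write $z[a]=\sum_ia_iz^{(i)}$ and $v[a]=\sum_ia_iv^{(i)}$. Let $\sigma_{ij}=\langle v^{(i)}-v^{(j)},z^{(i)}-z^{(j)}\rangle\ge0$. For a probability vector $\pi$, define

$$\Sigma(\pi)=\sum_i\pi_i\langle v^{(i)},z^{(i)}\rangle-\langle v[\pi],z[\pi]\rangle=\tfrac12\sum_{i,j}\pi_i\pi_j\sigma_{ij}\ge0.$$

**Lemma 5.** Suppose $a$ and $b$ each sum to zero and $|a_i|,|b_i|\le\pi_i$. There is an antisymmetric matrix $A$, supported on $G$ and with $\|A\|\le L$, such that

$$\|v[a]-Az[a]\|\le19\sqrt{L\Sigma(\pi)},\qquad\|v[b]-Az[b]\|\le19\sqrt{L\Sigma(\pi)}.$$

*Proof.* Let $\xi$ be a probability vector and $y$ a point. Averaging the inequalities $\langle v^{(i)}-\eta F(y),z^{(i)}-y\rangle\ge0$ gives the transportation formula

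$$\langle v[\xi]-\eta F(y),\,z[\xi]-y\rangle\ge-\Sigma(\xi).\tag{4}$$

Put $e(\xi)=v[\xi]-\eta F(z[\xi])$. Taking $y=z[\xi]+e(\xi)/(2L)$ in (4) and using that $\eta F$ is $L$-Lipschitz gives $\|e(\xi)\|^2\le4L\Sigma(\xi)$.

Write $\Sigma=\Sigma(\pi)$, and let $\xi=\pi+\tau_1a+\tau_2b$ with $|\tau_1|,|\tau_2|\le\frac13$. Both $\xi$ and $\xi\pm a/3$ are probability vectors bounded entrywise by $2\pi$, so their values of $\Sigma(\cdot)$ are at most $4\Sigma$. Also,

$$\langle v[a],z[a]\rangle=-\tfrac12\sum_{i,j}a_ia_j\sigma_{ij}\le\Sigma.$$

Applying (4) to the weights $\xi\pm a/3$ and the point $y=z[\xi]$ gives $\langle e(\xi)\pm v[a]/3,\pm z[a]/3\rangle\ge-4\Sigma$. We conclude that

$$\|e(\xi)\|\le4\sqrt{L\Sigma},\qquad|\langle e(\xi),z[a]\rangle|\le13\Sigma.$$

Let $J$ be the mean of $\eta\,\partial F(z[\xi])$ over the square of parameters $(\tau_1,\tau_2)$. Integrating first in $\tau_1$ gives

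$$Jz[a]=v[a]-\tfrac32\operatorname*{mean}_{\tau_2}\,\big[e(\xi)\big]_{\tau_1=-1/3}^{\tau_1=1/3}.$$

Hence $\|Jz[a]-v[a]\|\le12\sqrt{L\Sigma}$ and $\langle Jz[a],z[a]\rangle\le40\Sigma$.

Split $J=R+A$ into its symmetric and antisymmetric parts. Then $A$ is supported on $G$, $\|A\|\le L$, and $0\preceq R\preceq LI$. It follows that $\|Rz[a]\|^2\le L\langle Rz[a],z[a]\rangle\le40L\Sigma$. This proves the bound for $a$, since $12+\sqrt{40}<19$. The same argument, with the same $J$, proves it for $b$. ∎

### A.2 Inequalities at one time scale

Choose a *base point* $z^\circ$, and let $v^\circ=\eta F(z^\circ)$. Extend the trajectory by setting $z^{(t)}=z^\circ$ for $t<0$. Define

$$X(\zeta)=\sum_{t\ge0}(z^{(t)}-z^\circ)\zeta^t,\qquad U(\zeta)=\sum_{t\ge0}(v^{(t)}-v^\circ)\zeta^t.$$

Fix $\rho\in(0,1)$ smaller than the radii of convergence of these series. Section A.5 shows that every $\rho\in(0,1)$ qualifies.

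Let $\oint$ denote the mean over the circle $|\zeta|=\rho$. Inner products are extended to be Hermitian and linear in the first argument. For a power series $Z$ with coefficients $Z^{(t)}$, put

$$\|Z\|_\rho^2=\oint\|Z\|^2=\sum_t\rho^{2t}\|Z^{(t)}\|^2,\qquad[Z]_\rho=\sup_t\rho^t\|Z^{(t)}\|.$$

On the circle, define

$$\Delta=1-\zeta,\qquad\kappa=\operatorname{Re}\frac1\Delta=\frac12+\frac{1-\rho^2}{2|\Delta|^2},\qquad\Omega=\operatorname{Im}\Delta\cdot\operatorname{Im}\langle\Gamma U,X\rangle.$$

Note that $\kappa\ge\frac12$, $|\Delta|\le2$ and $\kappa|\Delta|\le1$.

For $h>0$, let $\mu=h/(1+h)$ and define the filters

$$
P_h=\frac1{1+h\Delta}=\sum_{j\ge0}(1-\mu)\mu^j\zeta^j,\qquad Q_h=1-P_h,
$$

$$
a_h=\frac{(h\Delta)^3}{\prod_{j=1}^5(j+h\Delta)},\qquad b_h=h\Delta\,a_h.
$$

**Lemma 6.** The number $M_h=\oint|Q_h|^2\operatorname{Re}\langle U,X\rangle$ is nonnegative for every $h>0$. For $h\ge1$,

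$$\|a_hU\|_\rho\le L\|a_hX\|_\rho+C\sqrt{LM_h},\tag{5}$$

$$\Big|\oint|a_h|^2\,\Omega\Big|\le\frac Ch\sqrt{LM_h}\,\big(\|a_hX\|_\rho+\|b_hX\|_\rho\big).\tag{6}$$

*Proof.* At time $t$, let $\pi$ put weight $(1-\mu)\mu^j$ on the index $t-j$. All negative indices carry the same point and can be merged, so Section A.1 applies. Write $\bar z^{(t)},\bar v^{(t)},\Sigma_h^{(t)}$ for $z[\pi],v[\pi],\Sigma(\pi)$.

The weights at time $t$ are a mixture of those at time $t-1$ and a point mass at $t$. The formula for the covariance of a mixture gives

$$\langle v^{(t)}-\bar v^{(t)},z^{(t)}-\bar z^{(t)}\rangle=h\big(\Sigma_h^{(t)}-\mu\Sigma_h^{(t-1)}\big),\qquad\Sigma_h^{(-1)}=0.$$

The vectors on the left are the $t$-th coefficients of $Q_hU$ and $Q_hX$. By Parseval's identity,

$$M_h=h(1-\mu\rho^2)\sum_t\rho^{2t}\Sigma_h^{(t)}\ge\mu\sum_t\rho^{2t}\Sigma_h^{(t)}\ge0.\tag{7}$$

Now let $h\ge1$, so that $\mu\ge\frac12$. By partial fractions, $a_h$ and $b_h$ are linear combinations of $P_h,P_{h/2},\dots,P_{h/5}$ with absolute real constants as coefficients. The Taylor coefficients of $P_{h/j}$ are at most $j$ times those of $P_h$. Moreover, $a_h$ and $b_h$ vanish at $\zeta=1$. After division by an absolute constant, their Taylor coefficients therefore satisfy the hypotheses of Lemma 5.

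So for each $t$ there is a matrix $A_t$ as in that lemma with

$$\|(a_hU)^{(t)}-A_t(a_hX)^{(t)}\|+\|(b_hU)^{(t)}-A_t(b_hX)^{(t)}\|\le C\sqrt{L\Sigma_h^{(t)}}.$$

Together with (7), this gives (5).

Since $\Gamma A_t$ is symmetric, the terms involving $A_t$ cancel in

$$\big\langle\Gamma(a_hU)^{(t)},(b_hX)^{(t)}\big\rangle-\big\langle\Gamma(b_hU)^{(t)},(a_hX)^{(t)}\big\rangle.$$

Sum this expression with weights $\rho^{2t}$. By Cauchy–Schwarz and (7), the sum has absolute value at most $C\sqrt{LM_h}(\|a_hX\|_\rho+\|b_hX\|_\rho)$. By Parseval's identity, it equals

$$\operatorname{Re}\oint h|a_h|^2(\bar\Delta-\Delta)\langle\Gamma U,X\rangle=2h\oint|a_h|^2\,\Omega.$$

This proves (6). ∎

### A.3 Combining the time scales

Let $\varepsilon=0$ in the special cases. Otherwise let $\varepsilon\in(0,\frac14]$, to be chosen below. We use two configurations of the base point and an exponent $\alpha$:

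$$\textbf{(E)}\quad z^\circ=z^*,\ \ \alpha=\varepsilon;\qquad\qquad\textbf{(S)}\quad z^\circ=z^{(0)},\ \ \alpha=1-\varepsilon.$$

Configuration (E) will give an energy bound, and (S) a stability bound.

For $0<\alpha<1$, define the measure $d\nu=\frac{2\sin\pi\alpha}{\pi}h^{-1-2\alpha}\,dh$ on $(0,\infty)$. It satisfies

$$\int\frac{h^2x^2}{1+h^2x^2}\,d\nu(h)=x^{2\alpha}\qquad(x>0).\tag{8}$$

For $\alpha=1$, let $\nu$ be the unit mass at $h=1$. For $\alpha=0$, let it be the unit mass at $h=\infty$, where $Q_\infty=1$ and $\mu=1$. Put

$$\psi=\int|Q_h|^2\,d\nu(h),\qquad\mathcal M=\oint\psi\operatorname{Re}\langle U,X\rangle,\qquad\mathcal N=\oint\psi\,\|\Delta X\|^2.$$

Finally, let $\delta=\sqrt L$ if $\varepsilon=0$, and $\delta=\sqrt{L/\sin\pi\varepsilon}$ otherwise.

**Lemma 7.** Suppose $\delta\le1$. In both configurations, $\mathcal M\ge0$ and $\frac19|\Delta|^{2\alpha}\le\psi\le|\Delta|^{2\alpha}$. Moreover, there is a real function $\tilde\psi$ with $|\tilde\psi-\psi|\le C\kappa|\Delta|\psi$ such that

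$$\Big|\oint\tilde\psi\,\Omega\Big|+\oint|\Delta|^6\|U\|^2\le C\delta\,(\mathcal M+\mathcal N).\tag{9}$$

The constants do not depend on $\varepsilon$ or $\rho$.

*Proof.* **Case 1: $0<\alpha<1$.** By Lemma 6, $\mathcal M=\int M_h\,d\nu\ge0$, and

$$L\int_1^\infty M_h\,h^{-1-2\alpha}\,dh\le C\delta^2\mathcal M.\tag{10}$$

With $u=h|\Delta|$, we have

$$j^2+u^2\le|j+h\Delta|^2\le(1+\kappa|\Delta|)(j^2+u^2).\tag{11}$$

Together with (8), this gives $|\Delta|^{2\alpha}/(1+\kappa|\Delta|)\le\psi\le|\Delta|^{2\alpha}$. Define

$$\tilde\psi=\frac1{N_\alpha}\int_1^\infty|a_h|^2h^{-1-2\alpha}\,dh,\qquad N_\alpha=\int_0^\infty\frac{u^{5-2\alpha}\,du}{\prod_{j=1}^5(j^2+u^2)}.$$

The number $N_\alpha$ lies between two positive absolute constants. The range $u<|\Delta|$ contributes $O(|\Delta|^4)$ to it. By (11), $\tilde\psi=|\Delta|^{2\alpha}(1+O(\kappa|\Delta|))$, as required.

Also by (11),

$$\frac{|a_h|^2+|b_h|^2}{h^2}\le|\Delta|^2\frac{u^4}{(1+u^2)^4}.$$

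The integral of the right side against $h^{-1-2\alpha}dh$ is at most $C|\Delta|^{2+2\alpha}$. Integrating (6) and using Cauchy–Schwarz and (10) therefore gives $|\oint\tilde\psi\,\Omega|\le C\delta\sqrt{\mathcal M\mathcal N}$.

For $h\in[1,2]$ we have $c|\Delta|^3\le|a_h|\le C|\Delta|^3$. Squaring (5) and averaging over these $h$ gives

$$\oint|\Delta|^6\|U\|^2\le CL^2\mathcal N+C\delta^2\mathcal M.\tag{12}$$

These two estimates imply (9).

**Case 2: $\alpha\in\{0,1\}$.** Take $\tilde\psi=\psi$.

If $\alpha=0$, then $\psi=1$ and $\mathcal M=\sum_t\rho^{2t}\langle v^{(t)},z^{(t)}-z^*\rangle\ge0$. Here (12) follows from the Lipschitz bound $\|\Delta U\|_\rho\le L\|\Delta X\|_\rho$. If $\alpha=1$, then $\psi=|\Delta|^2/|1+\Delta|^2$ and $\mathcal M=M_1$. Here (12) follows from (5) with $h=1$.

If all indices are positive, then $\Gamma=0$, so $\Omega=0$ and we are done.

Otherwise $F(z)=Az+H(z)$ is bilinear plus cocoercive. Write $U=\eta AX+\hat H$, where $\hat H$ has coefficients $\eta(H(z^{(t)})-H(z^\circ))$. Since $\langle\Gamma AX,X\rangle$ is real, $|\Omega|\le C\|\hat H\|\,\|\Delta X\|$. For $\alpha=0$, cocoercivity gives $\oint\|\hat H\|^2\le L\mathcal M$. For $\alpha=1$, it gives

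$$\oint\psi\|\hat H\|^2\le\|\Delta\hat H\|_\rho^2\le L\sum_t\rho^{2t}\sigma_{t,t-1}\le16L\mathcal M,$$

where we used $\Sigma_1^{(t)}\ge\sigma_{t,t-1}/8$ and (7). In both cases, Cauchy–Schwarz yields (9). ∎

### A.4 Using the learning rules

Let $V=\sum_{t\ge0}v^{(t)}\zeta^t$, so that $U=V-v^\circ/\Delta$. Let $Y=\Delta X$, whose coefficients are $y^{(t)}=z^{(t)}-z^{(t-1)}$. Define

$$s^2=\sum_{t=0}^{p-1}\big(\|v^{(t)}\|^2+\|y^{(t)}\|^2\big).$$

By (2), $q_kY_k+r_kV_k$ is a polynomial of degree less than $p$, determined by the initial data. With $B=\operatorname{diag}(B_kI_{n_k})$, we can therefore write

$$Y=-BV+E,\qquad\|E(\zeta)\|\le Cs,\qquad\|E(\zeta)-E(1)\|\le Cs|\Delta|,\tag{13}$$

where the bounds hold on the closed unit disk. Put

$$\mathcal I=\oint\psi\kappa\|V\|^2,\qquad\mathcal B=\Big|\oint\psi\operatorname{Re}\Big(\Big\langle V,\frac E\Delta\Big\rangle-\Big\langle\frac{v^\circ}\Delta,X\Big\rangle\Big)\Big|.$$

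**Lemma 8.** There is $\delta_0\in(0,1]$, depending only on the set of rules, such that $\delta\le\delta_0$ implies $\mathcal I\le C(\mathcal B+s^2)$ in both configurations.

*Proof.* First note that

$$\oint\psi\,|\Delta|^{-2}\le\oint|\Delta|^{-2\varepsilon}\le C\quad\text{in (S)},\tag{14}$$

because $|\Delta|\ge c|\arg\zeta|$ and $\varepsilon\le\frac14$. In (S) we have $\|v^\circ\|\le s$, and in (E) we have $v^\circ=0$.

Substitute $U=V-v^\circ/\Delta$ and $X=(-BV+E)/\Delta$ into $\mathcal M+\oint\tilde\psi\,\Omega$. The part that is quadratic in $V$ equals $-\oint\sum_k\Phi_k\|V_k\|^2$, where

$$\Phi_k=\psi\operatorname{Re}\frac{B_k}\Delta-\tilde\psi\,\gamma_k\operatorname{Im}\Delta\,\operatorname{Im}\frac{B_k}\Delta.$$

The rest of $\mathcal M$ has absolute value $\mathcal B$. The rest of $\Omega$ is pointwise at most $C(s\|V\|+\|v^\circ\|\,\|Y\|/|\Delta|)$ in absolute value. By (13), (14) and Cauchy–Schwarz, it contributes at most $C(s\sqrt{\mathcal I}+s^2)$.

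By Definition 2, $B_k/\Delta=1/\Delta-\frac12+\theta_k+O(|\Delta|)$. Also $(\operatorname{Im}\Delta)^2/|\Delta|^2=1-\kappa^2|\Delta|^2$. Hence

$$\Phi_k=\psi\big(\kappa-\tfrac12+\theta_k+\gamma_k+O(\kappa|\Delta|)\big).$$

By (3) and $\kappa\ge\frac12$, we have $\Phi_k\ge c\psi\kappa$ whenever $|\Delta|$ is below a small constant. For all other $\Delta$, both $\Phi_k$ and $\psi\kappa$ are bounded. So $\Phi_k\ge c\psi\kappa-C|\Delta|^6$ everywhere.

Finally, $|\Delta|^6\|V\|^2\le2|\Delta|^6\|U\|^2+Cs^2$. Combining these estimates with (9) gives

$$\mathcal M+c\,\mathcal I\le C\delta(\mathcal M+\mathcal N)+\mathcal B+C(s\sqrt{\mathcal I}+s^2).$$

By (13), $\mathcal N\le C(\mathcal I+s^2)$. Since $\mathcal M\ge0$, the claim follows when $\delta$ is small. ∎

We now fix $\varepsilon$. Outside the special cases, take $\varepsilon=L/\delta_0^2$. In all cases, require $L\le\delta_0^2/4$. Then $\varepsilon\le\frac14$, and $\delta\le\delta_0$ because $\sin\pi\varepsilon\ge2\varepsilon$.

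**Lemma 9.** Let $\lambda=1-\rho$.

- In (E), $\ \|V\|_\rho+\|Y\|_\rho+[X]_\rho\le C\lambda^{-\varepsilon}s$.
- In (S), $\ [V]_\rho\le C\lambda^{-2\varepsilon}s$ and $\|V\|_\rho+\|Y\|_\rho\le C\lambda^{-1}s$.

*Proof.* We use three facts. First, $\kappa\ge\frac12\max(1,\lambda/|\Delta|^2)$, so

$$\psi\kappa\ge c\lambda^\alpha,\qquad\psi\kappa\ge c|\Delta|^2.\tag{15}$$

Second, $Q_h/\Delta=\mu/(1-\mu\zeta)$. For a real vector $w$ and a series $Z$ with real coefficients, Parseval's identity then gives

$$\oint|Q_h|^2\Big\langle\frac w\Delta,Z\Big\rangle=\mu\,\big\langle w,(Q_hZ)(\mu\rho^2)\big\rangle.\tag{16}$$

Third, $\|Z(\mu\rho^2)\|\le[Z]_\rho/(1-\mu\rho)$.

**Configuration (E).** Let $W=V/\Delta$. By (13), $X=E(1)/\Delta-W+e$, where

$$e=\frac{I-B}{\Delta}V+\frac{E-E(1)}\Delta,\qquad\|e\|_\rho\le C(\|V\|_\rho+s).$$

The vectors $w^{(t)}=E(1)-W^{(t)}$ satisfy $w^{(-1)}=E(1)$ and $w^{(t)}=w^{(t-1)}-v^{(t)}$. They also satisfy $w^{(t)}=z^{(t)}-z^*-e^{(t)}$ for $t\ge0$. Monotonicity gives

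$$\|w^{(t)}\|^2-\|w^{(t-1)}\|^2\le-2\langle v^{(t)},w^{(t)}\rangle\le2\|v^{(t)}\|\,\|e^{(t)}\|.$$

Summing, we get $\rho^{2t}\|w^{(t)}\|^2\le Cs^2+2\|V\|_\rho\|e\|_\rho$. Therefore

$$[W]_\rho+[X]_\rho\le C(s+\|V\|_\rho).\tag{17}$$

Next we bound $\mathcal B$. We have $0\le Q_h(\mu\rho^2)\le\mu$ and

$$\|V(\mu\rho^2)\|\le\frac{1-\mu\rho^2}{1-\mu\rho}[W]_\rho\le2[W]_\rho.$$

So (16), with $w=E(1)$ and $Z=V$, is at most $Cs\mu^2[W]_\rho$ in absolute value. Also $\int\mu^2\,d\nu\le1$, by (8) if $\alpha>0$ and trivially if $\alpha=0$. By (13), replacing $E$ with $E(1)$ changes $\mathcal B$ by at most $Cs\sqrt{\mathcal I}$. Hence $\mathcal B\le Cs([W]_\rho+\sqrt{\mathcal I})$.

Lemma 8 and (17) now give $\mathcal I\le Cs(s+\|V\|_\rho)$. By (15), $\mathcal I\ge c\lambda^\varepsilon\|V\|_\rho^2$. It follows that $\|V\|_\rho\le C\lambda^{-\varepsilon}s$. The other two bounds follow from (13) and (17).

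**Configuration (S).** This time let $e=Y+V=\frac{I-B}\Delta\,\Delta V+E$. By (15), both $\|\Delta V\|_\rho$ and $\|e\|_\rho$ are at most $C(s+\sqrt{\mathcal I})$.

For $t\ge1$, monotonicity gives $\langle v^{(t)}-v^{(t-1)},y^{(t)}\rangle\ge0$, and so

$$\|v^{(t)}\|^2-\|v^{(t-1)}\|^2\le2\langle v^{(t)}-v^{(t-1)},v^{(t)}\rangle\le2\|v^{(t)}-v^{(t-1)}\|\,\|e^{(t)}\|.$$

Summing as before gives

$$[V]_\rho+[Y]_\rho\le C(s+\sqrt{\mathcal I}).\tag{18}$$

Apply (16) with $w=v^\circ$ and $Z=X$. Since $Q_hX=\mu Y/(1-\mu\zeta)$, its absolute value is at most

$$s[Y]_\rho\,\frac{\mu^2}{(1-\mu\rho)^2}=s[Y]_\rho\,\frac{h^2}{(1+h\lambda)^2}.$$

The integral of the last fraction against $\nu$ is at most $\lambda^{-2\varepsilon}$, by (8) if $\alpha<1$ and trivially if $\alpha=1$. By (14), the term $\langle V,E/\Delta\rangle$ contributes at most $Cs\sqrt{\mathcal I}$ to $\mathcal B$.

Lemma 8 and (18) give $\mathcal I\le C\lambda^{-2\varepsilon}s(s+\sqrt{\mathcal I})$, so $\sqrt{\mathcal I}\le C\lambda^{-2\varepsilon}s$. The claims now follow from (18), (15), (13) and $\varepsilon\le\frac14$. ∎

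### A.5 Proof of Theorem 1

Define the size of the state at time $t$ by

$$s_t^2=\sum_{j=0}^{p-1}\|v^{(t+j)}\|^2+\sum_{j=1}^{p-1}\|y^{(t+j)}\|^2.$$

This is the value of $s^2$ in configuration (S) for the trajectory restarted at time $t$.

We first show that Lemma 9 applies for every $\rho<1$, by the argument of [Dat70]. By (2) and smoothness, $s_{t+1}\le Cs_t$. So the radius of convergence $\rho_*$ of $\sum_ts_t\zeta^t$ is positive, and all the series above converge for $|\zeta|<\min(\rho_*,1)$.

Let $0<\rho<\min(\rho_*,1)$. Applying Lemma 9 in configuration (S) from time $t$ gives

$$\mathcal E_t:=\sum_{j\ge t}\rho^{2j}s_j^2\le C_\rho\,\rho^{2t}s_t^2=C_\rho(\mathcal E_t-\mathcal E_{t+1}),$$

where $C_\rho=C\rho^{-2p}(1-\rho)^{-2}>1$. Thus $\mathcal E_{t+1}\le(1-1/C_\rho)\mathcal E_t$, which implies $\rho_*\ge\rho(1-1/C_\rho)^{-1/2}$. If $\rho_*<1$, letting $\rho\uparrow\rho_*$ gives a contradiction. Hence $\rho_*\ge1$.

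Now take $\rho=1-\frac1{2T}$, so that $\rho^t\ge c$ for $t\le T+p$. In configuration (E) we have $s\le CD$, and Lemma 9 gives

$$\|z^{(T)}-z^*\|\le CDT^\varepsilon,\qquad\sum_{t=0}^Ts_t^2\le CD^2T^{2\varepsilon}.$$

Choose $t\le T$ with $s_t\le CDT^{\varepsilon-1/2}$. Applying Lemma 9 in configuration (S) from time $t$ gives

$$\eta\|F(z^{(T)})\|\le CT^{2\varepsilon}s_t\le CD\,T^{3\varepsilon-1/2}.$$

We have $\varepsilon=\eta\ell/\delta_0^2$ in general and $\varepsilon=0$ in the special cases, so this proves the theorem. ∎

### A.6 Proof of Corollary 2

Monotonicity makes $f_k$ convex in $z_k$. So the $k$-th summand is at most $\|g_k^{(T)}\|(\|z_k^{(T)}-z_k^*\|+3D)$. The first claim follows from Cauchy–Schwarz and Theorem 1.

Since $F(z^{(T)})\to0$, for the second claim it suffices to show that the trajectory is bounded. Suppose not. Then along a subsequence, $\|z^{(T)}\|\to\infty$ and $z^{(T)}/\|z^{(T)}\|$ tends to a unit vector $u$.

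Dividing $\langle F(z^{(T)})-F(y),z^{(T)}-y\rangle\ge0$ by $\|z^{(T)}\|$ and passing to the limit shows that $\langle F(y),u\rangle\le0$ for all $y$. Hence $\langle F(y),y-z^*-\tau u\rangle\ge0$ for all $y$ and all $\tau\ge0$. Letting $y$ approach $z^*+\tau u$ from every direction gives $F(z^*+\tau u)=0$. This contradicts the boundedness of the set of equilibria. ∎

## B Proofs for Section 4

*Proof of Theorem 3.* Identify $\mathbb R^2$ with $\mathbb C$. A skew-Hermitian $K\times K$ matrix $A$ supported on $G$ defines the costs

$$f_k(z)=\operatorname{Re}\Big(\bar z_k\sum_jA_{kj}z_j\Big).$$

This is a bilinear zero-sum polymatrix game on $G$, with $F(z)=Az$ and an equilibrium at $0$. We will choose a trajectory first and then find a matrix $A$ that produces it.

**Prescribing row sums.** Let $\mathcal T=\{\gamma\in\mathbb R^K:\gamma_j+\gamma_k=0\text{ on every edge}\}$. This space is zero if $G$ has an odd cycle. Otherwise it is spanned by $\mathbf 1_{\mathcal L}-\mathbf 1_{\mathcal R}$.

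Consider the vectors of row sums of real matrices supported on $G$. For symmetric matrices, their orthogonal complement is $\mathcal T$. For antisymmetric matrices, it consists of the constant vectors, because $G$ is connected. Consequently, if $u\in\mathbb C^K$ satisfies

$$\sum_k\operatorname{Re}u_k=0,\qquad\operatorname{Im}u\perp\mathcal T,\tag{19}$$

then there is a skew-Hermitian matrix $N$ supported on $G$ with $N\mathbf 1=u$ and $\|N\|\le C_G\|u\|$.

**Choosing the amplitudes.** There is a probability vector $x^*\perp\mathcal T$ with $\sum_kx_k^*\theta_k=m$. If $G$ has an odd cycle, put all the mass on a player of smallest index. Otherwise put mass $\frac12$ on a player of smallest index in each side.

There is also a strictly positive probability vector $x^+\perp\mathcal T$. For a large constant $\Lambda$ and $\omega<1/\Lambda$, set

$$x=(1-\Lambda\omega)x^*+\Lambda\omega x^+,\qquad\bar\theta=\sum_kx_k\theta_k=m+O(\Lambda\omega).$$

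Here and below, the implied constants do not depend on $\Lambda$.

**Choosing the growth rate.** For $s$ near zero, define

$$\varphi_k(s)=\frac{1-e^{-s}}{B_k(e^{-s})}=s-\theta_ks^2+O(s^3).$$

This function has real Taylor coefficients. By (2), the sequence $z^{(t)}=e^{st}\xi$ is a trajectory if

$$\eta(A\xi)_k=-\varphi_k(s)\,\xi_k\quad\text{for all }k.\tag{20}$$

Let $s=a+i\omega$, where $a$ is real and $|a|\le(1+\max_k|\theta_k|)\omega^2$. Then

$$\operatorname{Re}\varphi_k(s)=a+\theta_k\omega^2+O(\omega^4),\qquad\operatorname{Im}\varphi_k(s)=\omega+O(\omega^3).$$

Define $\xi_k>0$ and $u_k\in\mathbb C$ by

$$\xi_k^2=\frac{x_k\,\omega}{\operatorname{Im}\varphi_k(s)}=x_k(1+O(\omega^2)),\qquad u_k=-\varphi_k(s)\,\xi_k^2.$$

Then $\operatorname{Im}u=-\omega x$ is orthogonal to $\mathcal T$, and

$$\sum_k\operatorname{Re}u_k=-a-\bar\theta\omega^2+O(\omega^4).$$

For small $\omega$, the intermediate value theorem gives a value $a=-\bar\theta\omega^2+O(\omega^4)$ at which this sum vanishes. For this value, (19) holds.

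**Defining the game.** Take the corresponding matrix $N$, which has $\|N\|=O(\omega)$, and set

$$A_{kj}=\frac{N_{kj}}{\eta\,\xi_k\xi_j}.$$

This matrix is skew-Hermitian, is supported on $G$, and satisfies (20). For small $\omega$ we have $\xi_k^2\ge\frac12\Lambda\omega x_k^+$, so $\|A\|=O(1/(\eta\Lambda))$. Fix $\Lambda$ large enough that $\|A\|\le\ell$.

Finally, rescale the trajectory so that $\|z^{(0)}\|=D/2$. For small $\omega$, its first $p$ points have norm at most $D$. By (20),

$$\eta\|F(z^{(t)})\|\ge\tfrac14\,\omega D\,e^{at}.$$

Since $a\ge-m\omega^2-C\omega^3$, this proves the theorem. ∎
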